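# Synthesis of deep cascades: the exact cost of online training

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a cascade of $L$ learning modules can be trained from a stream of $t$ examples per module. We assume that the modules receive independent examples, that their mean maps are non-expansive in Euclidean norm, and that their noise is $\lambda$-Lipschitz in mean square. Learners access an example only by evaluating a module on it, and the number of evaluations may not depend on the dimension.

For modules without bias terms we find the minimax mean-square error exactly, for every depth, training time and replay buffer size. For general modules with noise variance at most $\sigma^2$ and no replay, the minimax error is $(1+o(1))L\sigma^2/(t-\lambda^2L\ln L)$ as $L\to\infty$ with $\sigma,\lambda$ fixed and $t\ge(1+\varepsilon)\lambda^2L\ln L$. Offline training gives $L\sigma^2/t$, so being online costs a dead time of $\lambda^2L\ln L$ steps. A rule with polylogarithmic memory per module attains this error. Cascaded Hebbian learning has worst-case error at least of order $L^2\sigma^2/t$ for $t\ge L$, whatever deterministic learning rates in $[0,1]$ it uses. If the Lipschitz condition on the noise is dropped, the same is true of every learner without replay.

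## 1 Introduction

Many networks are built from modules that learn without feedback from later modules. Examples range from early hybrid architectures (Hecht-Nielsen, 1987; Moody and Darken, 1989; Michaels, 1995) to deep networks trained layer by layer (Belilovsky et al., 2019). Such a network can be trained in three ways:

- *offline*, by storing the data and fitting each layer to all of it;
- *sequentially*, by giving each layer its own part of the stream;
- *simultaneously*, by letting each layer learn while its input is still changing.

We ask whether simultaneous training of a deep cascade can be as accurate as offline training.

Let $H_0,\dots,H_L$ be finite-dimensional Euclidean spaces. Given an example $z$ and an upstream weight $u\in H_{k-1}$, layer $k$ produces a target $F_k(z,u)\in H_k$. Put
$$f_k(u)=E[F_k(z,u)],\qquad \xi_k(z,u)=F_k(z,u)-f_k(u).$$
Starting from a known $\theta_0$, the weights to be learned are
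$$\theta_k=f_k(\theta_{k-1}),\qquad k=1,\dots,L .$$
At time $s=1,\dots,t$, layer $k$ receives an example $z_{k,s}$ from its own fixed distribution. All the $z_{k,s}$ are independent. The cascaded Hebbian rule is
$$v_k(s)=(1-\alpha_{k,s})\,v_k(s-1)+\alpha_{k,s}\,F_k(z_{k,s},v_{k-1}(s)),\qquad v_0\equiv\theta_0 .\tag{1}$$

Suppose that the $f_k$ are non-expansive and the noise variance is at most $\sigma^2$. Offline averaging then estimates $\theta_L$ with mean-square error at most $L\sigma^2/t$. Sequential averaging has only $t/L$ examples per layer and gives $L^2\sigma^2/t$. Some independence between the layers is needed for this gap to exist. If $F_k(z,u)=u+z$ with the same Gaussian $z$ in all layers, even the offline error is $L^2\sigma^2/t$.

Convergence of cascades was studied by Benaim (Benaim, 1996) and by Szepesvári (Szepesvári, 1996), whose report is our starting point. It shows, for two modules under a Lipschitz condition, that simultaneous and sequential training have the same limit and that the order $t^{-1/2}$ is preserved. It does not consider the dependence on depth, or whether rule (1) is the best one.

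The same estimation task arises inside multi-level compositional optimization (Yang et al., 2019; Zhang and Lan, 2020; Chen et al., 2021; Balasubramanian et al., 2022; Jiang et al., 2022), where rates with depth-independent exponents are known. Single-pass methods that compete with offline estimates are known for convex minimization (Frostig et al., 2015) and for contractive fixed-point equations (Mou et al., 2022). To our knowledge, none of these works identifies the minimax error of a cascade, the time at which online training catches up with offline training, or the value of a replay buffer. We determine these quantities in the model of Section 2.

Several ingredients are borrowed. Evaluating one example at two successive weights is the device of SARAH (Nguyen et al., 2017), which was applied to compositions in (Chen et al., 2021; Jiang et al., 2022). Geometric batch sizes recall multilevel Monte Carlo (Giles, 2008). Our lower bounds hide directions in high dimension (Nemirovski and Yudin, 1983), condition Gaussian matrices on adaptive queries (as in Simchowitz et al., 2018), and, in Theorem 2.5, use the random erasures of (Arjevani et al., 2023). The new element is a pair of matching one-layer estimates, Lemmas A.2 and A.4. They show that an optimally trained layer acts on the error curve exactly as a random delay does.

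Section 2 states the results. Section 3 gives the small-memory rule and applies it to chains of Hebbian neurons. The proofs are collected in the Appendix.

## 2 Results

We use two conditions, each for all $k,u,u'$:
$$\|f_k(u)-f_k(u')\|\le\|u-u'\|,\tag{2}$$
$$E\|\xi_k(z,u)-\xi_k(z,u')\|^2\le\lambda^2\|u-u'\|^2 .\tag{3}$$
Here $\lambda>0$. Other Lipschitz constants in (2) can be absorbed by rescaling the norms. No differentiability is assumed. We consider two classes of cascades, each containing all dimensions.

- The *bias-free* class $\mathcal C_0(R,\lambda)$ requires (2), (3), $F_k(z,0)=0$ and $\|\theta_0\|\le R$.
- The *general* class $\mathcal C(\sigma,\lambda)$ requires (2), (3) and $E\|\xi_k(z,u)\|^2\le\sigma^2$ for all $k,u$. We write $\mathcal C(\sigma,\infty)$ when (3) is dropped.

A *learner with buffer size $B$* knows the spaces, $\theta_0$, $t$ and the parameters of the class. It sees an example only through evaluations $F_k(z_{k,s},u)$. At each time it may evaluate the current and the stored examples of all layers, at adaptively chosen points and in any order. It then keeps at most $B$ examples per layer, chosen as it likes, and loses the others for good. It may randomize, and it may remember every value that it has seen. Its total number of evaluations is bounded by some $N$, which is arbitrary but does not depend on the dimensions.

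With $\hat\theta$ denoting the output at time $t$, the minimax error is
$$\mathcal R_B(\mathcal C)=\inf_{\text{learners}}\ \sup_{\mathcal C}\ E\|\hat\theta-\theta_L\|^2 .$$
Thus $B=0$ is online training and $B=t-1$ is offline training. Our lower bounds concern this model. They do not cover learners that inspect the examples directly, or cascades of a fixed small dimension.

Let $T_1,T_2,\dots$ be independent integer-valued random variables with
$$P(T_i\ge\tau)=\frac{\lambda^2}{\lambda^2+\tau},\qquad\tau=0,1,2,\dots$$
Starting from $X_0=n$, put $X_i=0$ if $T_i\ge X_{i-1}$, and $X_i=X_{i-1}-(T_i-B)_+$ otherwise. Let $\pi_k(n)=P(X_k=0)$.

**THEOREM 2.1** *For all $L,t\ge1$, $B\ge0$ and $0<R,\lambda<\infty$,*
$$\mathcal R_B(\mathcal C_0(R,\lambda))=R^2\,\pi_L(t).$$
*In particular, the online and offline minimax errors are, respectively,*
$$R^2\,P(T_1+\dots+T_L\ge t)\qquad\text{and}\qquad R^2\Big(1-\Big(\frac{t}{\lambda^2+t}\Big)^L\Big).$$
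*The infimum is attained with a first-in-first-out buffer. The lower bound already holds on $\mathcal C_0(R,\lambda)\cap\mathcal C(\lambda R,\lambda)$, for layers that are linear on the ball of radius $R$.*

The optimal online rule is easy to describe. To produce its output for time $n$, layer $k$ starts from $y_0=0$ and computes
$$y_s=y_{s-1}+\frac{v_{k-1}(s)-y_{s-1}}{\lambda^2+n-s+1},\qquad v_k(n)=\sum_{s=1}^n\big[F_k(z_{k,s},y_s)-F_k(z_{k,s},y_{s-1})\big].\tag{4}$$
So $y_s$ follows the upstream weight at a rate that *increases* as the deadline $n$ approaches. Rule (4) needs one trace for each deadline. The next theorem removes this cost and allows bias terms.

**THEOREM 2.2** *Let $0<\lambda<\infty$, let $p\ge4$ be an integer, and put*
$$\Delta=\Big\lceil\,\frac{p+2}{p-2}\,\lambda^2\ln\Big(1+\frac t{\lambda^2}\Big)+p^2(4+25\lambda^2)\Big\rceil .$$
*If $t>L\Delta$, then Algorithm 1 of Section 3.2 satisfies, on every cascade in $\mathcal C(\sigma,\lambda)$,*
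$$E\|\hat\theta-\theta_L\|^2\le\frac p{p-2}\cdot\frac{L\sigma^2}{t-L\Delta}.$$
*It stores no examples. Each layer keeps $O(p\log t)$ vectors and makes $O(p\log t)$ evaluations per time step.*

The $T_i$ have infinite mean, and their sum grows like $\lambda^2L\ln L$, as in the St. Petersburg game. This produces a sharp threshold.

**THEOREM 2.3** *Fix $0<R,\sigma,\lambda,\varepsilon<\infty$. Let $L\to\infty$, let $t$ depend on $L$, and put $t^*=\lambda^2L\ln L$.*

1. *If $t\ge(1+\varepsilon)t^*$, then*
$$\mathcal R_0(\mathcal C(\sigma,\lambda))=(1+o(1))\frac{L\sigma^2}{t-t^*}.$$
2. *If $t\le(1-\varepsilon)t^*$, then $\mathcal R_0(\mathcal C(\sigma,\lambda))\ge(1-o(1))\sigma^2/\lambda^2$.*
3. *If $t/L\to\infty$, then $\mathcal R_{t-1}(\mathcal C(\sigma,\lambda))=(1+o(1))L\sigma^2/t$.*
4. *Suppose that $B+1=L^{\beta+o(1)}$ with $0\le\beta<1$, and that $t/t^*\to c$. Then $\mathcal R_B(\mathcal C_0(R,\lambda))$ tends to $R^2$ if $c<1-\beta$, and to $0$ if $c>1-\beta$.*

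By parts 1 and 3, an online learner does as well as an offline learner that has lost its first $t^*$ examples, and no better. Part 4 says that, for bias-free cascades, a buffer of size $L^\beta$ removes the fraction $\beta$ of this dead time.

No choice of learning rates gives the Hebbian rule this accuracy.

**THEOREM 2.4** *Fix $L,t\ge1$ and deterministic rates $\alpha_{k,s}\in[0,1]$, and run (1) from $v_k(0)=0$. There is a cascade in $\mathbf R^2$ satisfying (2), with additive Gaussian noise of variance $\sigma^2$, for which*
$$E\|v_L(t)-\theta_L\|^2\ge\frac{L^2\sigma^2}{101\,(t+L)} .$$

Additive noise satisfies (3) for every $\lambda$. Since sequential averaging is a special case of (1), simultaneous Hebbian training improves on it by at most a constant factor in the worst case.

Finally, condition (3) is what makes the gain possible. Without it, offline accuracy for a deep cascade requires storing a constant fraction of the data.

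**THEOREM 2.5** *For $L\ge2$ and $0\le B\le t-1$,*
$$\frac1{30000}\cdot\frac{L^2\sigma^2}{t+L(B+1)}\ \le\ \mathcal R_B(\mathcal C(\sigma,\infty))\ \le\ \frac{2L^2\sigma^2}{t+L(B+1)} .$$
*The upper bound is achieved by sequential training with replay.*

## 3 Application: deep chains of Hebbian neurons

### 3.1 Preliminaries

Let an example for layer $k$ be a pair of patterns $z=(a,b)\in H_{k-1}\times H_k$ with $E[aa^T]\preceq I$, $E[bb^T]\preceq I$ and $\|b\|\le\lambda$. Let $\varphi$ be a 1-Lipschitz activation with $\varphi(0)=0$, such as the rectifier or $\tanh$. Write $\Pi$ for the projection onto the ball of radius $R=\|\theta_0\|$. The Hebbian target is the upstream activity times the pattern to be stored:
$$F_k(z,u)=b\,\varphi(a^T\Pi u).$$
For every unit vector $e$, the Cauchy–Schwarz inequality gives
$$e^T(f_k(u)-f_k(u'))\le\big(E(e^Tb)^2\big)^{1/2}\big(E(a^T(\Pi u-\Pi u'))^2\big)^{1/2}\le\|u-u'\| .$$
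Likewise, $E\|F_k(z,u)-F_k(z,u')\|^2\le\lambda^2\|u-u'\|^2$ and $E\|F_k(z,u)\|^2\le\lambda^2R^2$. Hence the chain belongs to both $\mathcal C_0(R,\lambda)$ and $\mathcal C(\lambda R,\lambda)$.

### 3.2 A rule with small memory

The following algorithm applies to any cascade. It shares the traces of (4) between nearby deadlines.

Layer $k$ uses the local clock $n=s-kΔ$ and ignores the examples with $n\le0$. In local time, let $z_n$ be its example and $v_k(n)$ its output. Let $x(n)=v_{k-1}(n+\Delta)$ be the upstream output at the same moment, with $x\equiv\theta_0$ for $k=1$.

A *stage* $(j,e)$, where $j\ge0$ and $2^j$ divides $e$, occupies the local times $e-p2^j+1,\dots,e$. It consists of $p$ blocks of $2^j$ examples and carries a pair $(y,v)$. It is a *root* if $e\le4p^22^j$. Otherwise its *parent* is $(j+1,e')$, where $e'$ is the largest multiple of $2^{j+1}$ not exceeding $e-p2^j$.

**Algorithm 1: Simultaneous training of layer $k$.**

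Run the stages $(0,n)$ with $4p^2<n\le t-k\Delta$, and all their ancestors, as follows.

1. *Initialize.* A root takes $y=x(h)$, where $h=p2^j$, and lets $v$ be the average of $F_k(z_s,y)$ over $h\le s\le e-h$. Any other stage copies the final pair of its parent.
2. *For the blocks $i=1,\dots,p$:* let $x$ be the upstream output at the first time of the block, and compute
$$y'=y+\frac{2^j\,(x-y)}{\lambda^2+p(2^j-1)+(p-i+1)2^j}.$$
Add to $v$ the block average of $F_k(z_s,y')-F_k(z_s,y)$, and set $y:=y'$.
3. *Output.* For $n>4p^2$, let $v_k(n)$ be the final $v$ of stage $(0,n)$. For $1\le n\le4p^2$, let it be the average of $F_k(z_s,x(1))$ over $1\le s\le n$.

The output of the network is $\hat\theta=v_L(t-L\Delta)$.

At most $p$ stages of each level $j$ are in progress at any time. A finished stage is needed only until its two children have started, which happens before the next stage of its level finishes. All roots of one level share one running sum. Since there are $O(\log t)$ levels, this gives the resource bounds of Theorem 2.2.

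### 3.3 Convergence properties

Consider the chain of Section 3.1 with $\lambda\ge1$, and a target mean-square error $\varepsilon R^2$ with $\varepsilon\le1$. The bound for offline averaging asks for $t=\lambda^2L/\varepsilon$ steps, and the bound for sequential averaging asks for $\lambda^2L^2/\varepsilon$. By Theorem 2.2 with $p=4$, Algorithm 1 needs only
$$t=O\big(\lambda^2L\,(1/\varepsilon+\ln L)\big)$$
steps, while storing neither examples nor correlation matrices. The lower bounds of Section 2 are for the whole classes, and we do not claim them for a particular activation.

## Appendix

We first prove two lemmas on a single layer, which give the upper bounds. Two lemmas on Gaussian layers then complete Theorem 2.1. The other theorems follow in order.

**LEMMA A.1** *Let $m_1,\dots,m_r$ be positive integers, and put $N_i=m_{i+1}+\dots+m_r$ for $0\le i\le r$. Given vectors $y_0,x_1,\dots,x_r$, define*
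$$y_i=y_{i-1}+\frac{m_i(x_i-y_{i-1})}{\lambda^2+N_{i-1}},\qquad w_0=\frac{\lambda^2}{\lambda^2+N_0},\qquad w_i=\frac{\lambda^2}{\lambda^2+N_i}-\frac{\lambda^2}{\lambda^2+N_{i-1}} .$$
*The $w_i$ are positive and sum to one, and for every $\theta$,*
$$\|y_r-\theta\|^2+\lambda^2\sum_{i=1}^r\frac{\|y_i-y_{i-1}\|^2}{m_i}=w_0\|y_0-\theta\|^2+\sum_{i=1}^rw_i\|x_i-\theta\|^2 .$$

*Proof.* Let $a=m_i/(\lambda^2+N_{i-1})$, so that $y_i=(1-a)y_{i-1}+ax_i$. Expanding the squares gives
$$\|y_i-\theta\|^2+\frac{1-a}{a}\|y_i-y_{i-1}\|^2=(1-a)\|y_{i-1}-\theta\|^2+a\|x_i-\theta\|^2 .$$
Here $1-a=(\lambda^2+N_i)/(\lambda^2+N_{i-1})$. Multiplying by $\lambda^2/(\lambda^2+N_i)$, we obtain
$$\frac{\lambda^2\|y_i-\theta\|^2}{\lambda^2+N_i}+\frac{\lambda^2\|y_i-y_{i-1}\|^2}{m_i}=\frac{\lambda^2\|y_{i-1}-\theta\|^2}{\lambda^2+N_{i-1}}+w_i\|x_i-\theta\|^2 .$$
Now sum over $i$ and use $N_r=0$. $\square$

**LEMMA A.2** *In Lemma A.1, let $y_0,x_1,\dots,x_r\in H_{k-1}$ be square-integrable functions of the examples of layers $1,\dots,k-1$. Let $I_0,\dots,I_r$ be disjoint sets of times, with $|I_i|=m_i$ for $i\ge1$. Put*
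$$v=g+\sum_{i=1}^r\frac1{m_i}\sum_{s\in I_i}\big[F_k(z_{k,s},y_i)-F_k(z_{k,s},y_{i-1})\big].$$
*Assume one of the following:*

*(a) the cascade is in $\mathcal C_0(R,\lambda)$, $y_0=0$, $g=0$ and $V=0$;*

*(b) the cascade is in $\mathcal C(\sigma,\lambda)$, $g$ is the average of $F_k(z_{k,s},y_0)$ over $I_0$, and $V=\sigma^2/|I_0|$.*

*Then*
$$E\|v-\theta_k\|^2\le V+w_0E\|y_0-\theta_{k-1}\|^2+\sum_{i=1}^rw_iE\|x_i-\theta_{k-1}\|^2 .$$
*For $r=0$ this holds with $w_0=1$ and does not require (3).*

*Proof.* Condition on all examples of the earlier layers. This fixes the $y_i$. The mean of $v$ telescopes to $f_k(y_r)$, which by (2) is within $\|y_r-\theta_{k-1}\|$ of $\theta_k$. The terms of $v$ are independent, so by (3) its variance is at most $V+\lambda^2\sum_i\|y_i-y_{i-1}\|^2/m_i$. Add the squared bias and the variance, apply Lemma A.1, and take expectations. $\square$

Write $w_{n,0},\dots,w_{n,n}$ for the weights of Lemma A.1 when $r=n$ and all $m_i=1$. Then $w_{n,0}=P(T_1\ge n)$, and $w_{n,s}=P(T_1=n-s)$ for $s\ge1$. Conditioning on $T_1$ gives, for $n\ge1$,
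$$\pi_0(n)=0,\qquad \pi_k(n)=w_{n,0}+\sum_{s=1}^nw_{n,s}\,\pi_{k-1}(\min(s+B,n)).\tag{5}$$

*Proof of the upper bound in Theorem 2.1.* For every $k$ and every $n\le t$, run (4) with $v_{k-1}(s)$ replaced by $v_{k-1}(\min(s+B,n))$, and with $v_0\equiv\theta_0$. Process the layers in increasing order at each time. Step $s$ can then be performed at time $\min(s+B,n)$, when $z_{k,s}$ is either current or in a first-in-first-out buffer. There are at most $Lt(t+1)$ evaluations.

Since $f_k(0)=0$, condition (2) gives $\|\theta_k\|\le R$. Lemma A.2(a), equation (5) and induction on $k$ now yield $E\|v_k(n)-\theta_k\|^2\le R^2\pi_k(n)$. $\square$

For the lower bound, fix a learner that makes at most $N\ge1$ evaluations, and fix $0<\rho<1$. Let $H_k=\mathbf R^{d_k}$, with $d_0=1$, $\theta_0=R$ and $N<d_1\le\dots\le d_L$. Let $A_k$ and $G_{k,s}$ be independent $d_k\times d_{k-1}$ matrices with independent $\mathcal N(0,1/d_k)$ entries. The $A_k$ specify a random cascade whose examples are the $G_{k,s}$:
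$$F_k(G,u)=\rho\,(A_k+\lambda G)\,\Pi u ,\tag{6}$$
where $\Pi$ projects onto the ball of radius $R$. We call $\Pi u$ the *query vector*. Let $\mathcal F_n$ be the learner's history through time $n$, including its internal randomness. Let $P_{k,s}(n)$ be the orthogonal projection onto the span of the query vectors used with $G_{k,s}$ through time $n$.

**LEMMA A.3** *Given $\mathcal F_n$, the rows of $A_1,\dots,A_L$ are independent and Gaussian. Each row of $A_k$ has covariance $C_k(n)/d_k$, where*
$$C_k(n)=\Big(I+\lambda^{-2}\sum_{s=1}^nP_{k,s}(n)\Big)^{-1}.$$

*Proof.* Apply the Gram–Schmidt procedure to the query vectors of each example separately. By linearity, an evaluation is either determined by the past or equivalent to observing $Y=A_ke+\lambda G_{k,s}e$. Here $e$ is a unit vector, determined by the past and orthogonal to the earlier query vectors of that example.

Given the past and all the $A$'s, the vector $G_{k,s}e$ has law $\mathcal N(0,I/d_k)$. The learner's choices depend only on its history. So, as a function of the $A$'s, the likelihood is proportional to the product of the factors $\exp(-d_k\|Y-A_ke\|^2/(2\lambda^2))$. Multiplying by the prior gives a density that factorizes over layers and rows. Each row of $A_k$ has precision $d_k(I+\lambda^{-2}\sum ee^T)$, and $\sum ee^T=\sum_sP_{k,s}(n)$. $\square$

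Let $Q_k(n)$ be the orthogonal projection onto the span of all query vectors of layer $k$ through time $n$. These projections increase with $n$.

**LEMMA A.4** *For every buffer policy,*
$$C_k(n)\succeq w_{n,0}I+\sum_{s=1}^nw_{n,s}\big(I-Q_k(\min(s+B,n))\big).$$

*Proof.* Let $\ell_s$ be the last time, not exceeding $n$, at which example $s$ of layer $k$ is available. Then $P_{k,s}(n)\preceq Q_k(\ell_s)$. If $s+B<n$, at least $s$ examples have been discarded by the end of time $s+B$. So the $s$-th smallest of the numbers $\ell_1,\dots,\ell_n$ is at most $\min(s+B,n)$.

Put $Q'_s=Q_k(\min(s+B,n))$. We have shown that $\sum_sP_{k,s}(n)\preceq\sum_sQ'_s$, and hence
$$C_k(n)\succeq\Big(I+\lambda^{-2}\sum_{s=1}^nQ'_s\Big)^{-1}.$$
Set $Q'_0=0$ and $Q'_{n+1}=I$. On the range of $Q'_i-Q'_{i-1}$, for $1\le i\le n+1$, the last matrix acts as the scalar $\lambda^2/(\lambda^2+n-i+1)$. The right-hand side in the lemma acts there as $\sum_{s=0}^{i-1}w_{n,s}$, which is the same number. $\square$

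*Proof of the lower bound in Theorem 2.1.* Put $\vartheta_k=\rho^kA_k\cdots A_1\theta_0$. Then $E\|\vartheta_k\|^2=\rho^{2k}R^2$ and $E\|\vartheta_L\|^4\le3^LR^4$. Let $\mathcal E$ be the event that $\rho\|A_k\|\le1$ for all $k$. On $\mathcal E$, the cascade (6) belongs to $\mathcal C_0(R,\lambda)\cap\mathcal C(\lambda R,\lambda)$ and $\theta_k=\vartheta_k$. We may replace $\hat\theta$ by $\Pi\hat\theta$, since this does not increase the error on $\mathcal E$.

For $k<L$, define
$$D_k(n)=E\|(I-Q_{k+1}(n))\vartheta_k\|^2 .$$
Define $D_L(t)$ in the same way, using the projection onto the span of $\hat\theta$. Then $E\|\hat\theta-\vartheta_L\|^2\ge D_L(t)$.

Condition on $\mathcal F_n$ and on $A_1,\dots,A_{k-1}$. By Lemma A.3, the vector $\vartheta_k=\rho A_k\vartheta_{k-1}$ is Gaussian with covariance
$$\rho^2\,\frac{\vartheta_{k-1}^TC_k(n)\vartheta_{k-1}}{d_k}\,I .$$
The projection in the definition of $D_k(n)$ is fixed by this conditioning and has rank at most $N$. With $\kappa=\rho^2(1-N/d_1)$, Lemma A.4 therefore gives
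$$D_k(n)\ge\kappa\,E\big[\vartheta_{k-1}^TC_k(n)\vartheta_{k-1}\big]\ge\kappa\Big(w_{n,0}\,\kappa^{k-1}R^2+\sum_{s=1}^nw_{n,s}D_{k-1}(\min(s+B,n))\Big).$$
Since $D_0\ge0$, induction and (5) yield $D_L(t)\ge\kappa^LR^2\pi_L(t)$. The learner's worst-case error is thus at least
$$E\big[\|\hat\theta-\vartheta_L\|^2;\mathcal E\big]\ge\kappa^LR^2\pi_L(t)-E\big[(R+\|\vartheta_L\|)^2;\mathcal E^c\big].$$

For fixed $d_{k-1}$, the law of large numbers gives $A_k^TA_k\to I$ in probability as $d_k\to\infty$. Choosing $d_1,d_2,\dots$ successively large makes both $N/d_1$ and $P(\mathcal E^c)$ arbitrarily small. The last expectation then tends to zero, by the fourth-moment bound. Finally let $\rho\to1$.

If $B=0$, then $X_L=(t-\sum_iT_i)_+$. If $B=t-1$, the chain stays at $t$ until some $T_i\ge t$. This gives the two special formulas. $\square$

*Proof of Theorem 2.2.* Put $c=p\sigma^2/(p-2)$. We show by induction on $k$ that, in local time,
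$$E\|v_k(n)-\theta_k\|^2\le ck/n,\qquad 1\le n\le t-k\Delta .$$
This is trivial for $k=0$. For $n\le4p^2\le\Delta$, Lemma A.2(b) with $r=0$ gives the bound $\sigma^2/n+c(k-1)/(1+\Delta)\le ck/n$.

Let $n>4p^2$. Let $(0,e_0),\dots,(J,e_J)$ be the path from the stage $(0,n)$ to its root, so that $J\ge1$. Put $h=p2^J$. Each difference $e_j-e_{j+1}$ is either $p2^j$ or $(p+1)2^j$, and therefore
$$n-e_j\le(p+1)(2^j-1).\tag{7}$$
Stage $J-1$ is not a root and stage $J$ is. Together with (7), this gives
$$2ph<n\le5ph .\tag{8}$$

The output $v_k(n)$ has the form in Lemma A.2(b), with the blocks of the path taken in chronological order. Indeed, block $i$ of stage $j$ is followed on the path by blocks containing $p(2^j-1)+(p-i)2^j$ examples in all, so its step size is that of Lemma A.1. By (7) and (8), the initial average uses $e_J-2h+1\ge n-4h\ge(1-2/p)n$ examples. Hence $V\le c/n$.

Number the blocks $1,\dots,r$ as in Lemma A.1. Let $n-\tau_i$ be the first time of block $i$, and put $\tau_0=n-h$. For a block of level $j$, inequality (7) gives $\tau_i\le N_i+2(2^j-1)$, while $N_i\ge p(2^j-1)$. Thus, for $i\ge1$,
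$$\tau_i\le(1+2/p)N_i\qquad\text{and}\qquad\tau_i\le3h\le2n/p .\tag{9}$$
With $U=n+\Delta$, Lemma A.2 and the induction hypothesis give
$$E\|v_k(n)-\theta_k\|^2\le\frac cn+c(k-1)\sum_{i=0}^r\frac{w_i}{U-\tau_i}=\frac cn+\frac{c(k-1)}U\Big(1+\sum_{i=0}^r\frac{w_i\tau_i}{U-\tau_i}\Big).$$
It remains to show that the last sum is at most $\Delta/n$.

Since $N_0\ge h$, the term $i=0$ is at most $\lambda^2n/h^2$, which by (8) is at most $25p^2\lambda^2/n$. For $i\ge1$,
$$w_iN_i\le\frac{\lambda^2m_i}{\lambda^2+N_{i-1}}\le\lambda^2\ln\frac{\lambda^2+N_{i-1}}{\lambda^2+N_i}.$$
The logarithms telescope, and $N_0\le t$. By (9), the terms with $i\ge1$ therefore sum to at most
$$\frac{p+2}{p-2}\cdot\frac{\lambda^2\ln(1+t/\lambda^2)}{n}.$$
The two bounds add up to at most $\Delta/n$. Taking $k=L$ and $n=t-L\Delta$ proves the theorem. $\square$

The next lemma is the classical truncation argument for variables of infinite mean (Feller, 1971).

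**LEMMA A.5** *Fix $\lambda$, and let $B+1=L^{\beta+o(1)}$ with $0\le\beta<1$. Then, in probability,*
$$\frac{1}{t^*}\max_{i\le L}T_i\to0,\qquad\frac1{t^*}\sum_{i=1}^L(T_i-B)_+\to1-\beta .$$

*Proof.* Let $K=\lceil L\sqrt{\ln L}\,\rceil$. Then $P(\max_iT_i>K)\le\lambda^2L/K\to0$, which proves the first claim. It also allows us to replace $(T_i-B)_+$ by $Y_i=\min((T_i-B)_+,K)$. We have
$$EY_i=\sum_{\tau=1}^K\frac{\lambda^2}{\lambda^2+B+\tau}=(1-\beta+o(1))\lambda^2\ln L,\qquad EY_i^2\le2\lambda^2K .$$
Since $LK=o((t^*)^2)$, Chebyshev's inequality finishes the proof. $\square$

*Proof of Theorem 2.3.* Theorem 2.1 with $R=\sigma/\lambda$ gives
$$\mathcal R_B(\mathcal C(\sigma,\lambda))\ge(\sigma^2/\lambda^2)\,\pi_L(t).\tag{10}$$
Part 2 follows at once from Lemma A.5 with $B=0$. In part 3, the lower bound follows from (10) and the offline formula, and the upper bound follows from Lemma A.2(b) with $r=0$.

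For part 4, observe that $X_L=0$ whenever $\sum_i(T_i-B)_+\ge t$. On the other hand, $X_L>0$ whenever $\sum_i(T_i-B)_++\max_iT_i<t$. Now apply Lemma A.5 and Theorem 2.1.

For the lower bound in part 1, fix $0<\eta<1$ and let $x=\lceil t-(1-\eta)t^*\rceil\ge\varepsilon t^*$. The $L$ events
$$\Big\{T_i\ge x,\quad\max_{j\ne i}T_j<x,\quad\sum_{j\ne i}T_j\ge(1-\eta)t^*\Big\}$$
are disjoint, and each implies $\sum_jT_j\ge t$. By independence and Lemma A.5, each has probability $(1-o(1))\lambda^2/x$. So (10) gives the lower bound $(1-o(1))L\sigma^2/x$. Since $x\le(1+\eta/\varepsilon)(t-t^*)+1$, it remains to let $\eta\to0$.

For the upper bound in part 1, use Theorem 2.2 with $p\to\infty$ and $p^2=o(\ln L)$. Because $t/L\to\infty$,
$$\lambda^2L\ln\Big(1+\frac t{\lambda^2}\Big)\le t^*+\lambda^2L\ln\Big(1+\frac t{\lambda^2L}\Big)=t^*+o(t).$$
Hence $L\Delta\le t^*+o(t)$, and so $t-L\Delta\ge(1-o(1))(t-t^*)$. $\square$

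*Proof of Theorem 2.4.* Let $e_1,e_2$ be the standard basis of $\mathbf R^2$. Take $\theta_0=0$, $\theta_k=-Me_1$ for $k\ge1$, and
$$F_k(z,u)=\theta_k+\|u-\theta_{k-1}\|\,e_1+z\,e_2,\qquad z\sim\mathcal N(0,\sigma^2).$$
Put $\mu_k(n)=E\|v_k(n)-\theta_k\|$ and $\bar\sigma=\sigma\sqrt{2/\pi}$. We prove by induction on $k$ that
$$\mu_k(n)\ge\frac{k\bar\sigma}{8\sqrt{n+L}},\qquad 1\le n\le t .$$

Unrolling (1) gives deterministic weights $a_0,\dots,a_n\ge0$, summing to one, such that
$$v_k(n)-\theta_k=\Big(a_0M+\sum_{s\ge1}a_s\|v_{k-1}(s)-\theta_{k-1}\|\Big)e_1+\Big(\sum_{s\ge1}a_sz_{k,s}\Big)e_2 .$$
There are finitely many pairs $(k,n)$. So we may take $M$ large enough that the claim holds whenever $a_0>0$.

Assume now that $a_0=0$. Put $\tau=\sum_sa_s(n-s)$, $x=2\tau+1$, $U=n+L$ and $c=(k-1)\bar\sigma/8$. By Markov's inequality, at least half of the weight lies on the at most $x$ indices with $n-s\le2\tau$. Therefore $\sum_sa_s^2\ge1/(4x)$. Jensen's inequality, applied first to the norm and then to $s\mapsto(s+L)^{-1/2}$, gives
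$$\mu_k(n)^2\ge\frac{c^2}{U-\tau}+\frac{\bar\sigma^2}{4x}\ge\frac{c^2}U-\frac{c^2}{2U^2}+\Big(\frac{c^2x}{2U^2}+\frac{\bar\sigma^2}{8x}\Big)+\frac{\bar\sigma^2}{8x}.$$
The bracket is at least $c\bar\sigma/(2U)$. Also $c\le U\bar\sigma/8$ and $x\le2U$. Hence
$$U\mu_k(n)^2\ge c^2+\tfrac7{16}c\bar\sigma+\tfrac1{16}\bar\sigma^2\ge(c+\bar\sigma/8)^2 ,$$
which completes the induction. The theorem follows because $32\pi<101$. $\square$

*Proof of Theorem 2.5.* For the upper bound, let $r=\lfloor(t-B-1)/L\rfloor$. At time $B+1+(k-1)r$, layer $k$ fixes its input at the final estimate of layer $k-1$. It averages over its $B$ stored examples, the current one and the next $r$. The number of these examples is $B+1+r\ge\max(B+1,t/L)$. By the averaging case of Lemma A.2(b), the error is at most $L\sigma^2/(B+1+r)$, which gives the claim.

For the lower bound, put
$$m=\lfloor L/2\rfloor,\quad t'=t+L(B+1),\quad q=\frac m{100\,t'},\quad\delta=\sigma\sqrt q,\quad\delta_k=\delta\Big(1-\frac1{2L}\Big)^k\ge\frac\delta2 .$$

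*The cascade.* Let $H_k=(\mathbf R^d)^m$, and write $u=(u_1,\dots,u_m)$. For $1\le k\le L$ and $1\le i\le m$, choose independent *keys* $b_{k,i}$ uniformly among the standard basis vectors of $\mathbf R^d$. The keys $b_{0,i}$ are fixed and known, and $\theta_0=(\delta_0b_{0,i})_i$. Define
$$g_{k,i}(u)=\big(\delta_k-\|u_i-\delta_{k-1}b_{k-1,i}\|\big)_+,\qquad f_k(u)=\big(g_{k,i}(u)\,b_{k,i}\big)_i .$$
Then (2) holds and $\theta_k=(\delta_kb_{k,i})_i$. Call gate $i$ *open* if $g_{k,i}(u)>0$.

An example consists of $m$ independent Bernoulli($q$) bits $z_1,\dots,z_m$. To obtain $F_k(z,u)$ from $f_k(u)$, multiply the component of the first open gate $i$, if there is one, by $z_i/q$. This is unbiased, and its variance is at most $\delta^2/q=\sigma^2$.

*Keys cannot be guessed.* The mean squared distance from any point to $\ell$ distinct basis vectors is at least $1-1/\ell$. So a given $u_i$ opens gate $i$ for fewer than $2L$ values of $b_{k-1,i}$.

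Call a key *revealed* once it has appeared in an answer with a non-zero coefficient. The keys of layer $0$ are revealed at time $1$. Consider the modified run in which gate $i$ of layer $k$ stays closed until $b_{k-1,i}$ is revealed. In this run, the unrevealed keys are independent and uniform given the history. Hence the true and modified runs coincide except with probability at most $2LmN/d$.

*Keys are revealed slowly.* Work in the modified run. For each $(k,i)$, list the examples of layer $k$ in the order in which their bit $z_i$ is first used. Let $W_{k,i}$ be the position of the first bit equal to one, extending the list by fresh bits if necessary. The $W_{k,i}$ are independent geometric variables with parameter $q$.

Suppose that $b_{k,i}$ is first revealed at time $\tau_{k,i}$. There are two possibilities.

- Gate $i$ was the first open gate. At most $B+1+\tau_{k,i}-\tau_{k-1,i}$ examples of layer $k$ have been available since $b_{k-1,i}$ was revealed. So $W_{k,i}\le B+1+\tau_{k,i}-\tau_{k-1,i}$.
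- Some gate $i'<i$ was open. Then $\tau_{k-1,i'}\le\tau_{k,i}$.

If a key of layer $L$ is revealed, tracing these cases backwards gives indices $i_0\le i_1\le\dots\le i_L$ with non-decreasing revelation times. The second case occurs at most $m-1$ times. So there are at least $m$ layers with $i_{k-1}=i_k$, and the sum of $W_{k,i_k}$ over the first $m$ of them is at most $t'$.

For a fixed index sequence, this has probability at most $\binom{t'}mq^m\le(et'q/m)^m$. There are at most $2^{L+m}\le16^m$ sequences. So some key of layer $L$ is revealed with probability at most $(16e/100)^m<0.44$.

*The error.* Each component of $\hat\theta$ is within $\delta_L/2$ of at most one of the $d$ possible targets. If no key of layer $L$ is revealed, then $\|\hat\theta-\theta_L\|^2\ge m\delta^2/16$, except with conditional probability at most $m/d$. For large $d$, this error therefore occurs in the true run with probability at least $1/2$. Since $m\ge L/3$, the mean-square error is at least
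$$\frac{m\delta^2}{32}=\frac{m^2\sigma^2}{3200\,t'}\ge\frac{L^2\sigma^2}{30000\,t'} .\qquad\square$$
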